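# Implicit Regularization of the Deep Inverse Prior Trained with Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Untrained networks are usually fitted to inverse problems with Adam, whereas their recovery guarantees concern gradient descent and non-adaptive inertial methods. We prove guarantees for Adam itself, for all momentum parameters β₁ ≤ β₂ with β₂ > 0. Consider a wide fully connected network with Gaussian initialization and at least three layers, all of them trained. Its output follows the regularization path of the least-squares gradient flow, on a different clock. Up to logarithms and a finite-width term, the error is the step-size, whatever the conditioning of the forward operator and even if the loss oscillates. It follows that Adam stopped by the discrepancy principle attains the optimal recovery rate under every Hölder source condition. The required width is linear in the signal dimension and polynomial in the signal-to-noise ratio. The network is essential: the result is false for Adam run on the signal itself, and for two-layer networks with a low-dimensional input.

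**Keywords:** Deep Inverse Prior, Adam, Implicit regularization, Inverse problems, Early stopping, Optimal rates.

## 1 Introduction

### 1.1 Motivation

We wish to estimate a signal $\bar x\in\mathbb R^n$ from data $y\in\mathbb R^m$ such that
$$\|y-A\bar x\|\le\delta,$$
where $A$ is a known and possibly very ill-conditioned matrix. The Deep Image/Inverse Prior (DIP) [16] writes the unknown as the output of a randomly initialized network, fits the weights to $y$, and stops early.

Buskulic, Fadili and Quéau gave recovery guarantees for this method under gradient flow [4] and under inertial dynamics [5]. They motivate inertia by the practical use of Adam [13]. Their dynamics contain momentum, but not the division of each gradient coordinate by its running magnitude, which is what defines Adam.

This division raises two difficulties. First, early stopping works because poorly observed directions have small gradients and are fitted late, and Adam is designed to erase differences in gradient size. Second, Adam with a constant step-size is not a descent method: it oscillates once the gradient is small [3, 7]. In an ill-posed problem, the gradient becomes small long before the signal is recovered. It is therefore unclear whether the optimizer used in practice regularizes at all. We show that it does when the network is wide and deep enough, and we identify the regularization.

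### 1.2 Problem statement

**Definition 1.** Given a unit vector $u\in\mathbb R^d$, an activation $\phi$, a depth $L$ and a width $k$, the network with weights $\theta=(W_1,\dots,W_L)$ is
$$h_0=u,\qquad z_l=W_lh_{l-1},\quad h_l=\frac{\phi(z_l)}{\sqrt k}\in\mathbb R^k\quad(1\le l<L),\qquad g(\theta)=W_Lh_{L-1}+b_0 .$$
The offset $b_0$ is not trained. It is chosen so that the initial output is a prescribed guess $x_1$, for instance $0$.

Let $f(x)=\frac12\|Ax-y\|^2$. For iterates $\theta_1,\theta_2,\dots$, write
$$x_t=g(\theta_t),\qquad \rho_t=\nabla f(x_t),\qquad G_t=\mathcal J(\theta_t)^\top\rho_t,$$
where $\mathcal J$ is the Jacobian of $g$ computed by backpropagation. For $1\le j\le t$, define the weights
$$a_{t,j}=(1-\beta_1)\beta_1^{t-j},\quad b_{t,j}=(1-\beta_2)\beta_2^{t-j},\quad \hat a_{t,j}=\frac{a_{t,j}}{1-\beta_1^t},\quad \hat b_{t,j}=\frac{b_{t,j}}{1-\beta_2^t}.$$
For a scalar history $\mathbf g=(g_1,\dots,g_t)$ and $\epsilon\ge0$, set
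$$|\mathbf g|_t=\Big(\sum_j\hat b_{t,j}g_j^2\Big)^{1/2},\qquad U_t^\epsilon(\mathbf g)=\frac{\sum_j\hat a_{t,j}g_j}{|\mathbf g|_t+\epsilon},$$
with $0/0=0$. Full-batch Adam, with bias correction and step-size $s>0$, updates each weight $i$ by
$$\theta_{t+1,i}=\theta_{t,i}-s\,U_t^\epsilon(G_{1,i},\dots,G_{t,i}).\tag{Adam}$$
We stop it by the discrepancy principle, at
$$t_*=\min\{t\ge1:\ \|Ax_t-y\|\le2\delta\}.$$
Our reference is the gradient flow in signal space,
$$\dot X(\tau)=-\nabla f(X(\tau)),\qquad X(0)=x_1 .\tag{GF}$$

The following assumptions hold throughout.

> **A-1.** $\|A\|\le1$ and $\nabla f(x_1)\ne0$.
>
> **A-2.** $0\le\beta_1\le\beta_2$ and $0<\beta_2<1$.

The first is a normalization, and it excludes only the case where nothing moves. The second covers the default values $(0.9,0.999)$ and RMSProp ($\beta_1=0$).

### 1.3 General notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$. The $i$-th column of a matrix $J$ is $J_i$. We set $H=A^\top A$ and $K=(1-\beta_2)^{-1/2}$.

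By A-2, $a_{t,j}\le K^2b_{t,j}$ and $\hat a_{t,j}\le K^2\hat b_{t,j}$. Together with Cauchy–Schwarz, this gives
$$\Big|\sum_j\hat a_{t,j}g_j\Big|\le K|\mathbf g|_t,\qquad |U_t^\epsilon|\le K.\tag{1}$$
We also use the scaling rule $U_t^\epsilon(\ell\mathbf g)=U_t^{\epsilon/\ell}(\mathbf g)$ for $\ell>0$.

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\beta_2$ and, in statements that involve them, on $L$, $\phi$ and the smoothness index $\nu$. They never depend on $A$, $y$, $\epsilon$ or the dimensions.

### 1.4 Contributions

Theorem 1 shows that infinite-width Adam follows the path of (GF), uniformly over operators and data, with no smallness condition on the step-size. Theorem 2 deduces the optimal recovery rate for all step-sizes up to the noise level divided by a logarithm. Theorems 3 and 4 transfer both results to finite networks of any depth $L\ge3$, including ReLU networks. Proposition 1 shows that recovery can fail without the network, or with only two layers. To our knowledge, these are the first regularization guarantees for an untrained network fitted with Adam.

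The proof has two ingredients. Gaussian integration by parts turns the Adam step into a combination of past gradients with scalar coefficients. These coefficients have no evident sign, but when $\beta_1\le\beta_2$ their sum is positive up to a telescoping term.

## 2 Prior Work

**Guarantees for untrained networks.** The signal bounds of [4, 5] divide the noise level by a restricted singular value of $A$. For $\|A\|=1$, the width condition of [5] grows like $\kappa(A)^{12}n^3$, where $\kappa(A)$ is the condition number. Heckel and Soltanolkotabi [10] analyzed gradient descent on convolutional generators. The closest recovery result is that of Jahn and Jin [12]. They obtain optimal rates with the discrepancy principle for such a two-layer generator, trained by gradient descent, under a spectral alignment assumption. Their width is a high power of $1/\delta$, as ours is. Recent work also studies stopping rules that do not need the noise level [11]. Tachella, Tang and Davies [15] stressed that the DIP behaves differently under Adam and under gradient descent.

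**Convergence and implicit bias of Adam.** Convergence theory gives bounds on gradient norms [8] and small-step limits [2], which do not control the signal error in an ill-posed problem. Known results on implicit bias show that Adam departs from gradient descent [18] and follows an $\ell_\infty$ geometry [20, 22]. Xie and Li [20] used the condition $\beta_1\le\beta_2$, and a comparison of the two moving averages, to bound the average size of Adam's update. Step 4 of Lemma 2 applies a comparison of that kind to the derivative of the update.

**Wide networks.** Yang and Littwin [21] derived the infinite-width limit of Adam, in which a nonlinear operator replaces the neural tangent kernel. Our recursion (2) is of this type, and our contribution is its long-time analysis. It is classical that Gaussian averaging turns a sign into a normalized linear map; see [19] for sign-based optimization. Our networks are in the lazy regime [6], and Lemma 3 counts activation changes as in [1]. The estimates on (GF) are standard [9].

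## 3 Infinite-width Setting

### 3.1 Limit dynamics

For a linearized network with Jacobian columns $J_i$, one step of (Adam) moves the output by
$$-s\sum_iJ_i\,U_t^\epsilon\big(\langle J_i,\rho_1\rangle,\dots,\langle J_i,\rho_t\rangle\big).$$
If the last layer is Gaussian, each column attached to a hidden weight is a multiple of a standard Gaussian vector. This suggests the field
$$\Psi_t(\rho_1,\dots,\rho_t)=\mathbb E\Big[\xi\,U_t^{\tilde\epsilon}\big(\langle\xi,\rho_1\rangle,\dots,\langle\xi,\rho_t\rangle\big)\Big],\qquad \xi\sim\mathcal N(0,I_n).$$
Here $\tilde\epsilon\ge0$ is a random variable, independent of $\xi$, which accounts for the different scales of the columns. We let $\bar\epsilon<\infty$ be an upper bound on its mean.

**Definition 2.** Let $\eta>0$ and $\zeta\in[0,1]$. A sequence $x_1,\dots,x_{T+1}$ is a *$\zeta$-trajectory with step-size $\eta$* if, with $\rho_t=\nabla f(x_t)$,
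$$\|x_{t+1}-x_t+\eta\Psi_t(\rho_1,\dots,\rho_t)\|\le\zeta\eta\qquad(1\le t\le T).\tag{2}$$

Infinite width corresponds to $\zeta=0$. Section 4 shows that finite networks produce $\zeta$-trajectories with small $\zeta$.

### 3.2 Convergence and Recovery Guarantees

**Theorem 1.** *Let $T\ge3$, let $x_1,\dots,x_{T+1}$ be a $\zeta$-trajectory with step-size $\eta$, and set*
$$\Delta=\eta\log T+\zeta\eta T .$$
*There are times $0=\tau_1=\tau_2<\dots<\tau_{T+1}$ with the following properties.*

*(i) For all $t\le T$ and all $\tau\in[\tau_t,\tau_{t+1}]$,*
$$\|x_t-X(\tau)\|\le C\Delta\sqrt{\log(2+\tau)},\qquad \|A(x_t-X(\tau))\|\le C\Delta .\tag{3}$$

*(ii) The final time satisfies*
$$\eta(T-1)\le4\int_0^{\tau_{T+1}}\|\dot X(\tau)\|\,d\tau+C(\Delta+\bar\epsilon)\,\tau_{T+1}.\tag{4}$$

For recovery we use the usual source condition.

> **A-3.** $\bar x-x_1=H^{\nu/2}w$ for some $\nu>0$ and $\|w\|\le M$, where $S:=M/\delta\ge2$.

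**Theorem 2.** *Assume A-3. For a large enough constant $C_1$, set*
$$R=C_1\Big(M+(\delta+\bar\epsilon)S^{\frac2{\nu+1}}\Big),\qquad T=\lceil R/\eta\rceil .$$
*Suppose that $\eta\le c\delta/\log(R/\delta)$ and $\zeta\le c\delta/R$. Then every $\zeta$-trajectory $x_1,\dots,x_{T+1}$ with step-size $\eta$ satisfies $t_*\le T$ and*
$$\|x_{t_*}-\bar x\|\le C\,M^{\frac1{\nu+1}}\,\delta^{\frac\nu{\nu+1}} .\tag{5}$$

Both theorems are proved in Section 3.4.

### 3.3 Discussion and consequences

**Implicit regularization.** Estimate (3) works in both directions. Every iterate is close to the path of (GF), and every point of the path up to time $\tau_{T+1}$ is close to an iterate. Since $y$ is arbitrary, the best early-stopped errors of the two methods agree up to the right-hand side of (3) under any noise model, including white noise.

**Role of the step-size.** For $\zeta=0$, the dependence of (3) on $\eta$ is optimal up to logarithms. Indeed, when $\bar\epsilon=0$ the first step has length $\eta\sqrt{2/\pi}$, however short the path is. A descent argument for normalized steps would need $\eta\lesssim\|\nabla f\|$. At the relevant time $\tau\asymp S^{2/(\nu+1)}$, the gradient along (GF) is only $O(\delta S^{-1/(\nu+1)})$. Theorem 2 allows step-sizes larger than this by a power of $S$, and its proof never uses a decrease of the loss along the iterates.

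**Signal recovery.** No method can improve the order of (5) uniformly over operators [9, Section 3.2]. There is no saturation in $\nu$, and no restricted injectivity is needed. With the largest admissible step-size and $\bar\epsilon\le\delta$, the number of iterations is $O\big((S+S^{2/(\nu+1)})\log S\big)$. For $\nu\le1$, this is the count of Landweber iteration up to a logarithm. We do not prove an accelerated count.

**Other priors.** Suppose the network is followed by a fixed linear map $\mathcal D$ with $\|\mathcal D\|\le1$, such as a smoothing filter. Theorem 1, applied to $A\mathcal D$, shows that the reconstruction follows the preconditioned flow $\dot X=-\mathcal D\mathcal D^\top\nabla f(X)$.

### 3.4 Proofs

#### 3.4.1 Proof of Theorem 1

**Lemma 1.** *Let $\Sigma\succeq0$ have trace one, and let $F:[0,\infty)\to[0,\infty)$ be nonincreasing. Then $\mathbb EF(\|\xi\|_\Sigma)\le2\int_0^\infty F$.*

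*Proof.* Let $\mu_i$ be the eigenvalues of $\Sigma$. For $r>0$, Markov's inequality gives
$$\mathbb P(\|\xi\|_\Sigma\le r)\le e^{1/2}\,\mathbb E e^{-\|\xi\|_\Sigma^2/(2r^2)}=e^{1/2}\prod_i(1+\mu_i/r^2)^{-1/2}\le e^{1/2}(1+r^{-2})^{-1/2}\le2r.$$
Integrate this bound over the superlevel sets of $F$. ∎

The next lemma is the main step. It holds for arbitrary vectors $\rho_j$, whether or not they are gradients.

**Lemma 2.** *Let $T\ge3$ and $\rho_1,\dots,\rho_T\in\mathbb R^n$, with $\rho_1\ne0$. Set*
$$\sigma_t^2=\sum_jb_{t,j}\|\rho_j\|^2>0,\qquad \gamma_t=\mathbb E\,(\sigma_t+\tilde\epsilon)^{-1}.$$
*There are scalars $c_{t,j}$ and $B_t$ such that, for $t\le T$:*

*(i) $\|\Psi_t-\sum_jc_{t,j}\rho_j\|\le C(\beta_2^t+1/T)$;*

*(ii) $|c_{t,j}|\le C\beta_2^{(t-j)/2}\gamma_t\log T$ and $0\le B_t\le C\gamma_t\log T$;*

*(iii) $\sum_jc_{t,j}\ge\gamma_t/4+B_t-B_{t-1}$ if $t\ge2$.*

*Proof.* Let $\varsigma=T^{-2}$, $g_j=\langle\xi,\rho_j\rangle$ and $q_j=g_j^2+\varsigma^2\|\rho_j\|^2$. Define
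$$m_t=\sum_ja_{t,j}g_j,\qquad \tilde m_t=\sum_jb_{t,j}g_j,\qquad v_t=\sum_jb_{t,j}g_j^2,$$
$$V_t=\sum_jb_{t,j}q_j=v_t+\varsigma^2\sigma_t^2,\qquad V_t'=\sum_ja_{t,j}q_j .$$
Cauchy–Schwarz gives $|m_t|\le K\sqrt{v_t}$ and $m_t^2\le V'_t$. The function $\psi(v)=(\sqrt v+\tilde\epsilon)^{-1}$ is convex and decreasing, and
$$2v|\psi'(v)|\le\psi(v).\tag{6}$$

**Step 1: smoothing.** Bias correction multiplies $m_t\psi(v_t)$ by a factor between $\sqrt{1-\beta_2^t}$ and $(1-\beta_1^t)^{-1}$. Hence $|U_t^{\tilde\epsilon}(\mathbf g)-m_t\psi(v_t)|\le C\beta_2^t$. Moreover,
$$|m_t|\,\big(\psi(v_t)-\psi(V_t)\big)=\frac{|m_t|}{\sqrt{v_t}+\tilde\epsilon}\cdot\frac{\sqrt{V_t}-\sqrt{v_t}}{\sqrt{V_t}+\tilde\epsilon}\le\frac{K\varsigma\sigma_t}{\sqrt{V_t}} .$$
Lemma 1 applies to $\sqrt{v_t}/\sigma_t$. It bounds the second moment of the right-hand side by $2K^2\int_0^\infty\varsigma^2(r^2+\varsigma^2)^{-1}dr=\pi K^2\varsigma$. Since $\|\mathbb E[\xi Y]\|\le(\mathbb EY^2)^{1/2}$ for every scalar variable $Y$, we obtain
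$$\|\Psi_t-\mathbb E[\xi\,m_t\psi(V_t)]\|\le C(\beta_2^t+1/T).$$

**Step 2: scalar coefficients.** The function $m_t\psi(V_t)$ is smooth in $\xi$, with bounded gradient. Gaussian integration by parts [14] gives $\mathbb E[\xi\,m_t\psi(V_t)]=\sum_jc_{t,j}\rho_j$, where
$$c_{t,j}=\mathbb E\big[a_{t,j}\psi(V_t)+2b_{t,j}g_jm_t\psi'(V_t)\big].$$
This proves (i). By (6) and the bound $b_{t,j}|g_j|\le\sqrt{b_{t,j}V_t}$,
$$|c_{t,j}|\le\big(a_{t,j}+K\sqrt{b_{t,j}}\big)\,\mathbb E\psi(V_t).$$
We have $\psi(V_t)\le(\sigma_t+\tilde\epsilon)^{-1}\max(1,\sigma_t/\sqrt{V_t})$. Independence and Lemma 1 then yield
$$\mathbb E\psi(V_t)\le\gamma_t\Big(1+2\int_0^1\frac{dr}{\sqrt{r^2+\varsigma^2}}\Big)\le C\gamma_t\log T,\tag{7}$$
which proves the first half of (ii).

Now sum over $j$. Since $\psi'<0$ and $2m_t\tilde m_t\le V'_t+\tilde m_t^2$,
$$\sum_jc_{t,j}\ge\tfrac12\mathbb E\big[\psi+2\tilde m_t^2\psi'\big]+\tfrac12\mathbb E\big[\psi+2V_t\psi'\big]+\mathbb E\big[(V'_t-V_t)\psi'\big],\tag{8}$$
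where $\psi$ and $\psi'$ are evaluated at $V_t$. The middle term is nonnegative by (6).

**Step 3: the first term of (8).** Let $Y=(\sqrt{b_{t,j}}\,g_j)_{j\le t}$, a centered Gaussian vector. Then $V_t=\|Y\|^2+\varsigma^2\sigma_t^2$, and $\tilde m_t$ is the inner product of $Y$ with a fixed vector of norm at most one. As $\psi'<0$, the quantity $\mathbb E[\psi+2\tilde m_t^2\psi']$ is at least the smallest eigenvalue of
$$\mathcal H=\mathbb E\big[\psi(V_t)I+2\psi'(V_t)YY^\top\big].$$
In an eigenbasis of its covariance, $Y_i=s_iZ_i$, where the $Z_i$ are independent standard Gaussians and $\sum_is_i^2=\sigma_t^2$. By sign symmetry, $\mathcal H$ is diagonal in this basis. A second integration by parts gives
$$\mathcal H_{ii}=\mathbb E\big[\partial_{Z_i}(Z_i\psi(V_t))\big]=\mathbb E[Z_i^2\psi(V_t)].$$
Fix $\tilde\epsilon$, and apply Jensen's inequality under the probability measure with density $Z_i^2$. Since $\mathbb E[Z_i^2V_t]=(1+\varsigma^2)\sigma_t^2+2s_i^2\le4\sigma_t^2$, we get $\mathcal H_{ii}\ge\mathbb E\psi(4\sigma_t^2)\ge\gamma_t/2$. So the first term of (8) is at least $\gamma_t/4$.

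**Step 4: the last term of (8).** Let $\bar V_0=0$ and $\bar V_t=\beta_1\bar V_{t-1}+(1-\beta_1)V_t$. Then
$$V'_t-V_t=\frac{\beta_2-\beta_1}{1-\beta_2}\,(V_t-\bar V_{t-1}).\tag{9}$$
Indeed, the generating function of each side is that of $(V_t)$ multiplied by
$$\frac{(1-\beta_1)(1-\beta_2z)}{(1-\beta_2)(1-\beta_1z)}-1=\frac{\beta_2-\beta_1}{1-\beta_2}\cdot\frac{1-z}{1-\beta_1z}.$$
For $t\ge2$, two uses of the convexity of $\psi$ give
$$(V_t-\bar V_{t-1})\psi'(V_t)\ge\psi(V_t)-\psi(\bar V_{t-1})\ge\frac{\psi(\bar V_t)-\psi(\bar V_{t-1})}{1-\beta_1}.$$
The factor in (9) is nonnegative by A-2. Hence the last term of (8) is at least $B_t-B_{t-1}$, where
$$B_t=\frac{\beta_2-\beta_1}{(1-\beta_1)(1-\beta_2)}\,\mathbb E\psi(\bar V_t).$$
This proves (iii). The bound on $B_t$ follows from $\bar V_t\ge(1-\beta_1)V_t$ and (7). ∎

*Proof of Theorem 1.* By (1), $\|\Psi_t\|\le K$, so $\|x_{t+1}-x_t\|\le C\eta$.

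**Step 1: a gradient method with positive steps.** Apply Lemma 2 to the gradients $\rho_t$. Since $\rho_j=\rho_t+H(x_j-x_t)$,
$$x_{t+1}=x_t-\eta\Big(\sum_jc_{t,j}\Big)\rho_t-\eta Hw_t+p_t,\qquad w_t=\sum_jc_{t,j}(x_j-x_t),$$
where $\|w_t\|\le C\eta\gamma_t\log T$ and $\sum_{t\le T}\|p_t\|\le C\Delta$.

For $t\ge2$, define
$$\kappa_t=\sum_jc_{t,j}-B_t+B_{t-1},\qquad \tilde x_t=x_t+\eta B_{t-1}\rho_{t-1}.$$
Lemma 2 gives $\kappa_t\ge\gamma_t/4>0$, and then
$$B_{t-1}\le\kappa_t+\sum_j|c_{t,j}|+B_t\le C\kappa_t\log T.$$
Also $\gamma_t\|\rho_t\|\le\|\rho_t\|/\sigma_t\le K$ for every $t$, so $\|\tilde x_t-x_t\|\le C\eta\log T$. Substituting $\rho_{t-1}=\rho_t-H(x_t-x_{t-1})$, we find
$$\tilde x_{t+1}=\tilde x_t-\eta\kappa_t\nabla f(x_t+w'_t)+p_t,\qquad w'_t=\frac{w_t-B_{t-1}(x_t-x_{t-1})}{\kappa_t},\tag{10}$$
with $\|w_t'\|\le C\eta\log T$. We will need no upper bound on the steps $\eta\kappa_t$.

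**Step 2: comparison with the flow.** Set $\tau_1=\tau_2=0$ and $\tau_{t+1}=\tau_t+\eta\kappa_t$ for $t\ge2$. Let $Z$ be the piecewise affine curve with $Z(\tau_t)=\tilde x_t$ for $2\le t\le T+1$. On $[\tau_t,\tau_{t+1}]$ we have $\|Z(\tau)-x_t\|\le C\eta\log T$. Thus (10) reads
$$\dot Z=-\nabla f(Z)-H\omega+P,\qquad \Omega:=\sup\|\omega\|\le C\eta\log T,\qquad\int\|P\|\le C\Delta .$$
Duhamel's formula gives
$$Z(\tau)-X(\tau)=e^{-\tau H}(\tilde x_2-x_1)+\int_0^\tau e^{-(\tau-r)H}P(r)\,dr-I(\tau),$$
$$I(\tau)=\int_0^\tau He^{-(\tau-r)H}\omega(r)\,dr .$$
The first two terms have norm at most $C\Delta$. To bound $I$, let $\Pi_i$ be the spectral projector of $H$ on $(2^{-i-1},2^{-i}]$, for $i\ge0$. Then
$$\|\Pi_iI(\tau)\|\le\Omega\int_0^\tau2^{-i}e^{-2^{-i-1}r}dr\le2\Omega\min(1,2^{-i}\tau).$$
Since $I(\tau)$ is orthogonal to $\ker H$, summing squares gives
$$\|I(\tau)\|^2\le C\Omega^2\log(2+\tau),\qquad\|AI(\tau)\|^2\le\sum_i2^{-i}\|\Pi_iI(\tau)\|^2\le8\Omega^2 .$$
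This proves (i) for $t\ge2$. The case $t=1$ is immediate.

**Step 3: speed of the clock.** Since $\|\rho_j-\rho_t\|\le C\eta(t-j)$, we have $\sigma_t\le\|\rho_t\|+C\eta$. By (3), it follows that $\sigma_t\le\|\dot X(\tau)\|+C\Delta$ on $[\tau_t,\tau_{t+1}]$. Jensen's inequality gives $4\kappa_t\ge(\sigma_t+\bar\epsilon)^{-1}$. Therefore
$$\eta\le4(\tau_{t+1}-\tau_t)(\sigma_t+\bar\epsilon)\le4\int_{\tau_t}^{\tau_{t+1}}\big(\|\dot X\|+C\Delta+\bar\epsilon\big)\,d\tau .$$
Summing over $2\le t\le T$ proves (ii). ∎

#### 3.4.2 Proof of Theorem 2

Let $E(\tau)=e^{-\tau H}H^{\nu/2}w$ and $\bar y=A\bar x$. Solving (GF) gives
$$X(\tau)-\bar x=-E(\tau)+\int_0^\tau e^{-rH}A^\top(y-\bar y)\,dr,$$
$$AX(\tau)-y=-AE(\tau)-e^{-\tau AA^\top}(y-\bar y).$$
By spectral calculus,
$$\|X(\tau)-\bar x\|\le\|E(\tau)\|+\delta\sqrt\tau,\qquad\big|\,\|AX(\tau)-y\|-\|AE(\tau)\|\,\big|\le\delta,\tag{11}$$
$$\|AE(\tau)\|\le CM\tau^{-\frac{\nu+1}2},\qquad\|\dot X(\tau)\|\le CM(1+\tau)^{-1-\frac\nu2}+\delta\tau^{-1/2}.$$
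Choose $\tau^*=CS^{2/(\nu+1)}\ge1$ so that $\|AE(\tau^*)\|\le\delta/2$. Then $\int_0^{\tau^*}\|\dot X\|\le CM$.

We have $3\le T\le2R/\eta$. If $c$ is small enough, the conditions on $\eta$ and $\zeta$ make $\Delta/\delta$ smaller than any prescribed constant. In particular, the second bound in (3) is at most $\delta/2$.

If $\tau_{T+1}<\tau^*$, then (4) gives $R/2\le CM+C(\delta+\bar\epsilon)\tau^*$, which is false when $C_1$ is large. So $\tau^*\in[\tau_t,\tau_{t+1}]$ for some $t\le T$. For this $t$, (3) and (11) give $\|Ax_t-y\|\le2\delta$. Hence $t_*\le T$ and $\tau:=\tau_{t_*}\le\tau^*$.

Using (3) and (11) at $t_*$, we get $\|AE(\tau)\|\le4\delta$. Hölder's inequality in an eigenbasis of $H$ yields
$$\|E(\tau)\|\le\|AE(\tau)\|^{\frac\nu{\nu+1}}\|e^{-\tau H}w\|^{\frac1{\nu+1}}\le(4\delta)^{\frac\nu{\nu+1}}M^{\frac1{\nu+1}} .$$
Finally,
$$\|x_{t_*}-\bar x\|\le\|E(\tau)\|+\delta\sqrt{\tau^*}+C\delta\sqrt{\log(2+\tau^*)},$$
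and each term is bounded by the right-hand side of (5). ∎

## 4 Finite-width Setting

We return to the network of Definition 1, with all its weight matrices trained by (Adam) at the same step-size.

> **A-4.** $\phi$ is Lipschitz and not constant. It is differentiable away from $0$, and $\phi'$ is Lipschitz on each open half-line. If $\phi'(0)$ does not exist, it is assigned any value bounded by the Lipschitz constant of $\phi$.
>
> **A-5.** $L\ge3$, $d\le k$, and the initial entries of $W_1,\dots,W_L$ are independent standard Gaussians.

Assumption A-4 covers ReLU, leaky ReLU, the sigmoid and $\tanh$.

### 4.1 Recovery result

**Theorem 3.** *Assume A-4 and A-5. Let $\zeta\in(0,1]$, $R>0$ and*
$$k\ge C(n+R^2)\,\zeta^{-24}.$$
*With probability at least $1-C\exp(-ck^{2/3})$, there is $N\in[ck,Ck]$, depending only on the initialization, with the following property. For all $A,y,x_1,s,\epsilon$ and $T$ with $sNT\le R$, the outputs $x_1,\dots,x_{T+1}$ of (Adam) form a $\zeta$-trajectory with step-size $\eta=sN$ and $\bar\epsilon\le Ck\epsilon$.*

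Thus Theorem 1 applies to the trained network. Combining Theorems 2 and 3 gives our recovery guarantee.

**Theorem 4.** *Assume A-4 and A-5. Fix $\nu,\delta>0$ and $M\ge2\delta$, and let $S=M/\delta$. Suppose that*
$$k\ge C(n+M^2)S^{50},\qquad 0<s\le\frac{c\,\delta}{k\log S},\qquad0\le\epsilon\le\frac\delta k .$$
*With probability at least $1-C\exp(-ck^{2/3})$, the following holds simultaneously for all $A$, $\bar x$ and $y$ satisfying A-1, A-3 and $\|y-A\bar x\|\le\delta$:*
$$\|x_{t_*}-\bar x\|\le C\,M^{\frac1{\nu+1}}\delta^{\frac\nu{\nu+1}},\qquad t_*\le\frac{C\delta}{sk}\Big(S+S^{\frac2{\nu+1}}\Big).$$

### 4.2 Discussion and consequences

**Overparametrization.** The width does not depend on the spectrum of $A$ or on the step-size. At a fixed signal-to-noise ratio it is linear in $n$, even when $M\asymp\sqrt n$. The exponents are large and we have not optimized them, so the bound does not predict practical widths.

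**Role of the network.** The next result shows that Theorem 4 is not a property of Adam alone. In both examples $x_1=0$, $\epsilon=0$, and $\bar x=H^{\nu/2}\bar x$ is a unit vector for every $\nu$.

**Proposition 1.**

*(i) Let $g(\theta)=\theta\in\mathbb R^2$, $A=\operatorname{diag}(1,\delta)$, $\bar x=(1,0)$ and $y=(1,\delta)$, with $0<\delta\le1/2$. Then $\|x_t-\bar x\|\ge1/\sqrt2$ for every step-size and every $t$.*

*(ii) Let $L=2$ and $\phi=\tanh$, with Gaussian initialization and both layers trained. Let $a$ be a unit vector with no zero entry and $\|a\|_1\le2$. Take $A=a^\top$, $\bar x=a$, $y=1$ and $s=\eta/\sqrt k$. For every fixed $\eta$ and $t$, as $k\to\infty$,*
$$\|x_t-\bar x\|^2\ge1-Cd/n-o_{\mathbb P}(1).$$

The explanation is that the last layer normalizes the gradient pixel by pixel, and moves the output by about $s\sqrt{nk}$. A hidden $k\times k$ layer normalizes it along many random directions, and moves the output by about $sk$. The second effect dominates once such a layer exists and $k\gg n$.

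**Scope.** We use full gradients, the squared loss and a dense Gaussian last layer, whereas [5] takes bounded weights in that layer. Mini-batches, nonlinear convolutional decoders and the feature-learning regime are not covered.

### 4.3 Proofs

We use three standard facts [17, Lemma 5.2, Proposition 5.34, Corollary 5.35].

- A ball of radius $r$ in $\mathbb R^D$ has an $r'$-net with at most $(1+2r/r')^D$ points.
- A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $r$ with probability at most $2e^{-r^2/(2\Lambda^2)}$.
- A standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+r$ with probability at most $2e^{-r^2/2}$.

#### 4.3.1 Proof of Theorem 3

Set $\vartheta=c_0\zeta^2$, for a small constant $c_0$. By the width condition, we may assume that $n+R^2\le c\,\vartheta^{12}k$ with $c$ as small as needed. In particular, $\vartheta^4k\ge k^{2/3}$.

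Let $\mathcal I$ index the entries of the hidden matrices $W_1,\dots,W_{L-1}$, so that $|\mathcal I|\le Lk^2$. Let $Q$ be the Jacobian of $h_{L-1}$ with respect to these entries. At initialization, define
$$J=W_LQ,\qquad\ell_i=\|Q_i\|,\qquad N=\sum_{i\in\mathcal I}\ell_i .$$
Given the hidden matrices, $J_i\sim\mathcal N(0,\ell_i^2I_n)$. These columns are not independent.

**Lemma 3.** *With probability at least $1-Ce^{-c\vartheta^4k}$, the hidden matrices lie in an event on which*
$$\|Q\|\le C/\sqrt k,\qquad ck\le N\le Ck .$$
*Given hidden matrices in this event, with probability at least $1-Ce^{-c\vartheta^3k}$ we have $\|W_L\|\le3\sqrt k$ and*
$$\|\mathcal J(\theta)-\mathcal J(\theta_1)\|\le C\vartheta^{3/2}\quad\text{whenever }\|\theta-\theta_1\|\le\vartheta^6\sqrt k .\tag{12}$$

*Proof.* By A-4, there is an interval on which $|\phi|\ge c$ and $|\phi'|\ge c$. Given $h_{l-1}$, the entries of $z_l$ are independent $\mathcal N(0,\|h_{l-1}\|^2)$ variables. Induction on $l$, the matrix norm bound and Chernoff's bound show that, with the stated probability, for all $1\le l<L$,
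$$\|W_l\|\le3\sqrt k,\qquad c\le\|h_l\|\le C,\qquad\|h_l\|_1\ge c\sqrt k,\qquad\|\phi'(z_l)\|_1\ge ck,$$
$$\#\{i:|z_{l,i}|\le\vartheta^4\}\le C\vartheta^4k .$$

Let $D_l=\operatorname{diag}\phi'(z_l)$. Block $l$ of $Q$ is the map
$$\dot W\mapsto\frac{D_{L-1}}{\sqrt k}\,\frac{W_{L-1}D_{L-2}}{\sqrt k}\cdots\frac{W_{l+1}D_l}{\sqrt k}\,\dot Wh_{l-1}.$$
Hence $\|Q\|\le C/\sqrt k$ and $N\le|\mathcal I|^{1/2}\|Q\|_F\le Ck$. Block $L-1$ alone contributes $\|\phi'(z_{L-1})\|_1\|h_{L-2}\|_1/\sqrt k\ge ck$ to $N$. This is where $L\ge3$ is used.

Now assume $\|W_L\|\le3\sqrt k$, take $\theta$ as in (12), and mark quantities at $\theta$ with a prime. Induction on $l$ gives
$$\|z'_l-z_l\|\le C\vartheta^6\sqrt k,\qquad \|h'_l-h_l\|\le C\vartheta^6.$$
Block $l$ of $\mathcal J$ is $\dot W\mapsto P_l\dot Wh_{l-1}$, where $P_L=I_n$, $P_l=M_lD_l$ and $M_l=P_{l+1}W_{l+1}/\sqrt k$. All these factors have bounded norm, so
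$$\|P'_l-P_l\|\le C\|P'_{l+1}-P_{l+1}\|+C\vartheta^6+\|M_l(D'_l-D_l)\| .\tag{13}$$

Let $\mathcal S$ be the set of indices with $|z_{l,i}|\le\vartheta^4$ or $|z'_{l,i}-z_{l,i}|>\vartheta^4$. Its size is at most $k_0=\lceil C\vartheta^4k\rceil$. Outside $\mathcal S$ no sign changes, so the entries of $D'_l-D_l$ there are at most $C\vartheta^4$.

The matrix $M_l$ is $W_L$ times a matrix of norm at most $C/\sqrt k$ that depends only on the hidden layers. Its restriction to a fixed set of $k_0$ columns therefore has norm at most $C/\sqrt k$ times that of a standard Gaussian $n\times k_0$ matrix. There are at most $e^{C\vartheta^3k}$ such sets. By a union bound, with the stated probability, all these restrictions have norm at most $C\vartheta^{3/2}$. So the last term of (13) is at most $C\vartheta^{3/2}$, and (12) follows by backward induction on $l$. ∎

From now on we fix hidden matrices in the event of Lemma 3, and $\mathbb E$ denotes expectation over $W_L$. Let $\lambda=\vartheta/k$. For $p\in\mathbb R$ and $q\ge0$, define
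$$F_1(p,q)=\operatorname{clip}_{[-K,K]}\Big(\frac p{q+\epsilon+\lambda}\Big),\qquad F_2(p,q)=\frac\lambda{q+\lambda}.$$
The first function is a smoothed Adam direction, and the second bounds the smoothing error:
$$\Big|\frac p{q+\epsilon}-F_1(p,q)\Big|\le KF_2(p,q)\qquad\text{if }|p|\le Kq .\tag{14}$$
Both are bounded by $K$, are $C/\lambda$-Lipschitz in $(p,q,\epsilon)$, and are $K$-Lipschitz in $\log q$.

For vectors $\alpha,p,q$ indexed by $\mathcal I$, set
$$\Phi_1=\frac1N\sum_i\alpha_iF_1(p_i,q_i),\qquad\Phi_2=\frac1N\sum_i|\alpha_i|F_2(p_i,q_i).$$
For $\iota=1,2$, Cauchy–Schwarz gives $|\Phi_\iota|\le C\|\alpha\|$ and
$$|\Phi_\iota(\alpha,p,q)-\Phi_\iota(\alpha',p',q')|\le C\|\alpha-\alpha'\|+\frac C\vartheta\|\alpha\|\big(\|p-p'\|+\|q-q'\|\big).\tag{15}$$

Call $\chi=(\omega,\mu,\Sigma,\epsilon)$ *admissible* if $\|\omega\|\le1$, $\|\mu\|\le K$, $\Sigma\succeq0$, $\operatorname{tr}\Sigma=1$ and $\epsilon\ge0$. Write $\Phi_\iota[\chi]$ for the value of $\Phi_\iota$ at
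$$\alpha=J^\top\omega,\qquad p=J^\top\mu,\qquad q_i=\|J_i\|_\Sigma .$$

**Lemma 4.** *For every admissible $\chi$, we have $\mathbb E\Phi_2[\chi]\le C\sqrt\vartheta$. Moreover, with probability at least $1-Ce^{-c\vartheta^3k}$,*
$$\sup_{\chi\ \mathrm{admissible}}\big|\Phi_\iota[\chi]-\mathbb E\Phi_\iota[\chi]\big|\le C\sqrt\vartheta\qquad(\iota=1,2).$$

*Proof.* If $\ell_i>0$, Lemma 1 gives $\mathbb EF_2(p_i,q_i)^2\le2\lambda/\ell_i$. Since $\mathbb E\alpha_i^2\le\ell_i^2$,
$$\mathbb E\Phi_2[\chi]\le\frac1N\sum_i\sqrt{2\lambda\ell_i}\le\sqrt{2\lambda|\mathcal I|/N}\le C\sqrt\vartheta .$$

For the second claim, replace $W_L$ by its Euclidean projection onto the convex set $\{\|W\|\le3\sqrt k\}$. This changes $W_L$ with probability at most $2e^{-k/2}$. Since $|\Phi_\iota[\chi]|\le C\|W_L\|/\sqrt k$, it changes every expectation by at most $Ce^{-k/4}$. After the replacement, $\|J\|\le C$ always holds. The deterministic bounds below therefore apply to $\Phi_\iota$ and to its mean.

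We first reduce the rank of $\Sigma$ by random sampling, as in Maurey's empirical method. Let $r=\lceil1/\vartheta\rceil$ and $Y=\Sigma^{1/2}\Xi/\sqrt r$, where $\Xi$ is an independent standard Gaussian $n\times r$ matrix. For fixed $J_i$, the variable $\|Y^\top J_i\|^2$ is $\|J_i\|_\Sigma^2$ times an average of $r$ squared standard Gaussians. The logarithm of this average has expected absolute value at most $C/\sqrt r$. The Lipschitz property in $\log q$ thus gives
$$\big|\Phi_\iota[\omega,\mu,\Sigma,\epsilon]-\mathbb E_\Xi\Phi_\iota[\omega,\mu,YY^\top,\epsilon]\big|\le C\sqrt\vartheta .$$
By Chebyshev's inequality, $\mathbb P(\|Y\|_F>2)\le C/r$. It is therefore enough to prove the uniform bound for $\Sigma=YY^\top$, with $Y\in\mathbb R^{n\times r}$ and $\|Y\|_F\le2$.

We may also assume $k\epsilon\le1/\vartheta$. Indeed, $\Phi_2$ does not depend on $\epsilon$, and for larger $\epsilon$ we have $|\Phi_1|\le\|\alpha\|\|p\|/(N\epsilon)\le C\vartheta$.

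By (15) and the Lipschitz bound in $\epsilon$, the map $\Phi_\iota$ is $C/\vartheta$-Lipschitz in $(\omega,\mu,Y,k\epsilon)$. These parameters have a $\vartheta^2$-net whose log-cardinality is at most $Cnr\log(1/\vartheta)\le C\vartheta^{10}k$.

For fixed parameters, (15) and $\|Q\|\le C/\sqrt k$ show that $\Phi_\iota$ is $C/(\vartheta\sqrt k)$-Lipschitz in $W_L$. It thus deviates from its mean by more than $\sqrt\vartheta$ with probability at most $2e^{-c\vartheta^3k}$. A union bound over the net concludes. ∎

*Proof of Theorem 3.* Work on the events of Lemmas 3 and 4, which do not involve $A,y,x_1,s$ or $\epsilon$.

**Step 1: linearization.** Let $\eta=sN$. By (1), each weight moves by at most $Ks$ per step. So $\|\theta_{t+1}-\theta_t\|\le C\eta$, and all iterates up to $T+1$ lie within $CR\le\vartheta^6\sqrt k$ of $\theta_1$.

Along a segment in weight space, the derivative of $g$ is given by $\mathcal J$ almost everywhere. This holds for any choice of $\phi'(0)$, because a Lipschitz function has zero derivative almost everywhere on each of its level sets. The update of $W_L$ has Frobenius norm at most $Ks\sqrt{nk}\le C\eta\vartheta^6$. Hence (12) yields
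$$\Big\|x_{t+1}-x_t+\frac\eta N\sum_{i\in\mathcal I}J_i\,U_t^\epsilon(G_{1,i},\dots,G_{t,i})\Big\|\le C\eta\vartheta^{3/2}.\tag{16}$$

**Step 2: the mean field.** Let $\tilde\epsilon$ take the value $\epsilon/\ell_i$ with probability $\ell_i/N$. Its mean is at most $\epsilon|\mathcal I|/N\le Ck\epsilon$. By the scaling rule, every deterministic history satisfies
$$\Psi_t(\rho_1,\dots,\rho_t)=\frac1N\sum_{i\in\mathcal I}\mathbb E\big[J_i\,U_t^\epsilon(\langle J_i,\rho_1\rangle,\dots,\langle J_i,\rho_t\rangle)\big].$$
Let $\hat\sigma^2=\sum_j\hat b_{t,j}\|\rho_j\|^2>0$. For a unit vector $\omega$, the parameter
$$\chi=\Big(\omega,\ \hat\sigma^{-1}\sum_j\hat a_{t,j}\rho_j,\ \hat\sigma^{-2}\sum_j\hat b_{t,j}\rho_j\rho_j^\top,\ \epsilon/\hat\sigma\Big)$$
is admissible. By (1) and (14), $|\langle\omega,\Psi_t\rangle-\mathbb E\Phi_1[\chi]|\le K\,\mathbb E\Phi_2[\chi]$. Lemma 4 then gives
$$|\langle\omega,\Psi_t\rangle-\Phi_1[\chi]|+\Phi_2[\chi]\le C\sqrt\vartheta .\tag{17}$$
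This bound is uniform over histories, so it also holds for the one produced by training.

**Step 3: the actual gradients.** Let $(\alpha,p,q)$ be the vectors attached to $\chi$, and set
$$p'_i=\hat\sigma^{-1}\sum_j\hat a_{t,j}G_{j,i},\qquad q'_i=\hat\sigma^{-1}|(G_{1,i},\dots,G_{t,i})|_t .$$
By (1) and (12),
$$\|p-p'\|^2+\|q-q'\|^2\le C\hat\sigma^{-2}\sum_j\hat b_{t,j}\big\|(\mathcal J(\theta_j)-\mathcal J(\theta_1))^\top\rho_j\big\|^2\le C\vartheta^3 .$$
Apply (14) at $(p',q')$, and then (15). This gives
$$\Big|\frac1N\sum_i\alpha_i\,U_t^\epsilon(G_{1,i},\dots,G_{t,i})-\Phi_1[\chi]\Big|\le K\Phi_2[\chi]+C\sqrt\vartheta .$$
Combining this with (16) and (17), and taking the supremum over $\omega$, we obtain
$$\|x_{t+1}-x_t+\eta\Psi_t\|\le C\eta\sqrt\vartheta.$$
For $c_0$ small enough, the right-hand side is at most $\zeta\eta$. ∎

#### 4.3.2 Proof of Theorem 4

Since $k\epsilon\le\delta$, we may take $\bar\epsilon=C\delta$. The radius in Theorem 2 then satisfies
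$$R\asymp\delta\big(S+S^{2/(\nu+1)}\big)\le CMS.$$
Set $\zeta=c\delta/R\ge cS^{-2}$. Then $(n+4R^2)\zeta^{-24}\le C(n+M^2)S^{50}$, so Theorem 3 applies with radius $2R$.

The step-size $\eta=sN\asymp sk$ meets the condition of Theorem 2, because $\log(R/\delta)\le C\log S$. Moreover, $T=\lceil R/\eta\rceil$ satisfies $\eta T\le2R$. Theorem 2 gives both conclusions. ∎

#### 4.3.3 Proof of Proposition 1

(i) The gradient at $x$ is $\big(x^{(1)}-1,\ \delta^2(x^{(2)}-1)\big)$. The map $U_t^0$ is invariant under positive scaling, so by induction the two coordinates of $x_t$ are equal. The diagonal is at distance $1/\sqrt2$ from $\bar x$.

(ii) Let $r_j=\langle a,x_j\rangle-1$, let $z=W_1u$, and let $V_i$ be the columns of $W_2$. The gradient of each weight at step $j$ is $r_j/\sqrt k$ times a factor. This factor is $a_l\phi(z_i)$ for $(W_2)_{li}$, and $\langle a,V_i\rangle\phi'(z_i)u_l$ for $(W_1)_{il}$.

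During $t$ steps, each weight moves by $O(k^{-1/2})$. All but a fraction $o_{\mathbb P}(1)$ of the neurons start with $\min(|z_i|,|\langle a,V_i\rangle|)\ge k^{-1/4}$. For these neurons, the nonzero factors change by a relative amount $O(k^{-1/4})$. By (1),
$$|U^0_j(\mathbf g)-U^0_j(\mathbf g')|\le2K\,|\mathbf g-\mathbf g'|_j/|\mathbf g|_j.$$
So the Adam direction of each such weight is the sign of its factor times $U_j^0(r_1,\dots,r_j)$, up to $O(k^{-1/4})$. The other directions are bounded by $K$.

A Taylor expansion and the law of large numbers now give
$$x_{j+1}-x_j=-\eta\,U_j^0(r_1,\dots,r_j)\,v+o_{\mathbb P}(1),$$
$$v=\mathbb E|\phi(Z)|\operatorname{sign}(a)+\sqrt{2/\pi}\,\|u\|_1\,\mathbb E\phi'(Z)\,a,$$
where $Z\sim\mathcal N(0,1)$. Thus $x_t$ is within $o_{\mathbb P}(1)$ of the line $\mathbb Rv$. Since $\|v\|\ge c\sqrt n$ and $0\le\langle v,a\rangle\le C\sqrt d$, the squared distance from $a$ to this line is at least $1-Cd/n$. ∎
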